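# Hiding Hessians Requires Sending Them: The Communication Cost of Privacy in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type methods for federated learning, such as FedNew, send $O(d)$ numbers per round in place of a $d\times d$ Hessian. The aim is to gain communication efficiency and privacy at once. We prove that these goals conflict for arbitrary interactive protocols, even with a trusted server, secure aggregation or pre-shared keys.

On quadratic losses with condition number at most 4, a client that obtains an $\varepsilon$-accurate model either uploads $\Omega(d^2)$ bits, or learns $\Omega(d\min\{\log(1/\varepsilon),d\})$ bits about the other clients' Hessians beyond what the exact minimizer reveals. Both bounds are tight for $\log(1/\varepsilon)\le d$. Thus, below Hessian-size communication, no method is more private than quantized gradient descent by more than a constant factor. For general smooth strongly convex losses, an upload of $U$ bits forces leakage $\Omega(d/\log U)$. Information-theoretic privacy then costs $2^{\Omega(d)}$ bits, on problems that $O(d)$ bits solve without privacy.

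## 1 Introduction

We study the federated learning (FL) problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where client $i$ holds the convex loss $f_i$ and a parameter server (PS) coordinates the training. The clients want the minimizer $x^\star$. They also want to communicate little and to keep their losses private. The Hessian is the obstacle on both counts: it has $\Theta(d^2)$ entries, and in least squares it is the Gram matrix of the client's data.

Elgabli et al. [1] proposed FedNew to meet both requirements. It estimates the Newton direction by one ADMM step per round, so each client sends one vector and never sends a Hessian. They argue that this hides local gradients and Hessians from the PS and from other clients. We ask whether any method can hide Hessians without transmitting them.

### 1.1 Communication-efficient FL Methods

Without privacy, well-conditioned problems cost $\Theta(d\log(1/\varepsilon))$ bits per client, and quantized gradient descent attains this cost [2, 3]. Second-order methods spend extra bits on compressed Hessians to reduce the dependence on the condition number [4, 5]. Lower bounds of order $d^2$ are known for linear prediction and linear systems [6, 7], but they rely on ill-conditioning or exact solutions.

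### 1.2 Towards Privacy-preserving FL Methods

Negative results on private optimization usually concern a particular family of algorithms. Farokhi et al. [8] reconstruct quadratic losses from gradient iterates. Nozari et al. [9] rule out differential privacy for stable algorithms perturbed by vanishing noise. Yu et al. [10] compare FedAvg and ADMM-type methods by mutual information, which is also our measure.

The closest bounds for arbitrary protocols come from secure computation. Kushilevitz [11] showed that perfect privacy can increase communication exponentially. Data, Prabhakaran and Prabhakaran [12] use the fact that a party with no output must send its whole input across its links. Damgård, Larsen and Nielsen [13] prove lower bounds under statistical security for specially constructed circuits.

In FL the clients do receive the output, and this can change the answer. Aggarwal, Mishra and Pinkas [14] compute a median, which is a one-dimensional convex minimizer, securely and with polylogarithmic communication. Their intermediate comparisons can be simulated from the result. We know of no earlier result that excludes a similar protocol for (1) in high dimension.

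Our contributions are the following.

(1) For well-conditioned quadratics, a client must upload $\Omega(d^2)$ bits or learn $\Omega(d\min\{\log(1/\varepsilon),d\})$ bits about the others' Hessians (Theorem 1). We assume nothing about the form of the messages.

(2) The bound applies to FedNew, to secure aggregation and to information-theoretic multiparty computation. It also bounds from below what a curious PS learns (Section 4).

(3) Both alternatives are attained, one by quantized gradient descent and the other by a Newton Zero method with noisy broadcasts (Theorem 2).

(4) For non-quadratic losses, every protocol with polynomial upload leaks $\Omega(d/\log d)$ bits, and constant leakage requires exponential upload (Theorem 3).

## 2 Proposed Framework

Logarithms and information are in base $e$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

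### 2.1 Protocols and Leakage

Call client 1 *party 1*. Merge the PS, the other clients and any helpers into *party 2*. Everything inside party 2 is free and hidden, so the model allows a trusted PS and private channels.

The parties exchange bits, and the transcript so far determines who speaks next. Let $\Pi_0$ contain the public coins and client 1's share of any input-independent correlated randomness. Let $\Pi_t$ consist of $\Pi_0$ and the first $t$ bits, and let $\Pi$ be the full transcript. Let $\theta_1,\theta_2$ be the parties' inputs together with their private coins. Party 2 can generate its share of the correlated randomness from $\Pi_0$ and its coins.

**Definition 1.** Fix an input distribution. A protocol is *$\varepsilon$-accurate* if client 1 outputs $\hat x$ with $\Pr(\|\hat x-x^\star\|\le\varepsilon)\ge2/3$. Its *upload* $U$ is the expected number of bits sent by client 1. Its *leakage* is

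$$\mathcal L=I(f_2,\dots,f_n;\Pi\mid\theta_1,x^\star).$$

The leakage does not count anything implied by the client's own loss and the exact minimizer.

Our lower bounds use independent $\theta_1,\theta_2$. By the rectangle property of protocols, they remain independent given any $\Pi_t$. In particular, party 2's bits add no information about $\theta_1$, so $I(\theta_1;\Pi)\le U\log2$.

### 2.2 The Hard Quadratic Instance

Fix public weights $w_i>0$ with sum 1. The class $\mathcal Q$ consists of the losses $f_i(x)=\frac12x^TH_ix-b_i^Tx$ with

$$0\preceq H_i\preceq7w_iI,\qquad\|b_i\|\le2w_i,\qquad H:=\sum_iH_i\succeq I.$$

Hence $\|H\|\le7$ and $\|x^\star\|\le2$.

Let $d$ be even; for odd $d$, append a coordinate with known losses. Let $\eta\le1/16$ be a small absolute constant, fixed in Appendix C. Draw the following independently:

- $R$ and $S$, uniformly among symmetric orthogonal matrices of trace zero;
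- $G$ and $G'$, from the Gaussian orthogonal ensemble with off-diagonal variance $1/d$, each conditioned to have norm at most 3;
- $a$ and $b$, uniformly in the unit ball.

Set

$$A=2I+R+\eta G,\qquad B=2I+S+\eta G'.\tag{2}$$

Client 1 holds $(A,a)$ and every other client holds $(B,b)/(n-1)$. This instance is in $\mathcal Q$ with $w_1=1/2$. All local condition numbers are at most 4, and $x^\star=(A+B)^{-1}(a+b)$.

We include $\mathbf A=(R,G)$ in $\theta_1$ and $\mathbf B=(S,G')$ in $\theta_2$. The protocol uses them only through $A$ and $B$, so, for example, $I(\mathbf B;\Pi)=I(B;\Pi)$.

## 3 Leakage Analysis

We follow client 1's posterior on $x^\star$ as it shrinks from radius about 1 to radius $\varepsilon$, and show that every scale leaks $\Omega(d)$ new bits.

The source of the leak is the following. Two candidate solutions with the same Hessians differ by $(A+B)^{-1}(b-b')$. Party 2 controls what is revealed about $b$, and hence the distribution of $b-b'$. But unless it knows much of $A$, it cannot choose this distribution so as to hide $B$. The difficulty is that an arbitrary protocol need not resolve the scales in order, or all directions at the same rate.

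Define

$$M_0=e^{784/\eta^2+8},\qquad M=4M_0,\qquad r=\Big\lfloor\frac{\eta d}{2\log(17M^2)}\Big\rfloor.$$

Thus $r=\Theta(d)$ and $r\le\eta d$. In the next two lemmas $d$ is sufficiently large, the protocol has exactly $N$ bits, and

$$N\le e^{\eta d/10},\qquad\Pr(\|\hat x-x^\star\|\le\varepsilon)\ge0.65,\qquad I(A;\Pi),\,I(B;\Pi)\le\frac{\eta rd}{100}.\tag{3}$$

Let $L_t^A$ be the density of $\mathbf A$ given $\Pi_t$ with respect to its prior, evaluated at the true $\mathbf A$. Define $L_t^B$ in the same way. Let $\mathcal E$ be the event that both are at most $e^{\eta rd}$ for all $t$.

Let $\beta_t(\rho)$ be the mass that the posterior of $x^\star$ given $(\theta_1,\Pi_t)$ puts on the ball of radius $\rho$ around the true $x^\star$. The first lemma says that weak localization implies strong localization at a comparable scale.

**Lemma 1.** *We have $\Pr(\mathcal E)\ge0.97$. For each $\rho>0$, the probability that $\mathcal E$ holds and the implication*

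$$\beta_t(\rho)\ge e^{-d}\ \Longrightarrow\ \beta_t(M^2\rho)\ge e^{-\eta d}\tag{4}$$

*fails for some $t$ is at most $e^{-\eta d/8}$.*

Appendix B contains the proof. Next we divide the protocol into stages. For $\varepsilon\le1/40$ and $0\le j\le J$, put

$$J=\min\Big\{d,\Big\lfloor\frac{\log(1/(40\varepsilon))}{\log(M^2/\eta)}\Big\rfloor\Big\},\qquad\rho_j=\frac1{20}\Big(\frac\eta{M^2}\Big)^j,$$

$$T_j=\min\{t:\beta_t(\rho_j)\ge e^{-d}\},\qquad\Sigma_j=(T_j,\Pi_{T_j}).$$

The times $T_j$ are nondecreasing in $j$. Let $\mathcal G$ be the event that $\mathcal E$ holds, $T_J\le N$, and (4) holds for all $t$ and all $\rho_j$. A tilde denotes probability, expectation or information under $\Pr(\cdot\mid\mathcal G)$.

**Lemma 2.** *We have $\Pr(\mathcal G)\ge1/2$. For every $j<J$,*

$$\tilde I(\mathbf B;\Sigma_{j+1}\mid\theta_1,\Sigma_j)\ge\eta d.$$

Appendix C contains the proof. Summing over the stages gives the main result.

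**Theorem 1.** *There are absolute constants $c,\varepsilon_0,d_0>0$ with the following property. Let $n\ge2$, $d\ge d_0$ and $\varepsilon\le\varepsilon_0$. Every protocol that is $\varepsilon$-accurate on (2), with a transcript of expected length at most $2^{cd}$, satisfies*

$$I(A;\Pi)\ge cd^2\qquad\text{or}\qquad I(B;\Pi)\ge cd\min\{\log(1/\varepsilon),d\}.\tag{5}$$

*Consequently,*

$$U\ge cd^2\qquad\text{or}\qquad\mathcal L\ge\tfrac c2\,d\min\{\log(1/\varepsilon),d\}.\tag{6}$$

*Proof.* If both alternatives in (5) fail, then (3) holds after truncating the protocol. Lemma 2 gives $\eta d$ units of information per stage, of which at most $\log N$ are due to the position of the stage boundary. The total is $\Omega(Jd)$, whereas $x^\star$ itself reveals only $O(d)$. The details are in Appendix D. ∎

## 4 Privacy Analysis of Existing Methods

**A curious client.** Statement (6) allows any computation inside party 2. It therefore covers secure aggregation, a trusted PS, and multiparty computation with an honest majority or with preprocessing. Information-theoretic privacy for least squares needs $\Omega(d^2)$ uploaded bits, even at constant condition number and constant accuracy.

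**A curious PS.** Suppose all messages pass through the PS and no shared key is hidden from it. Then the PS sees $\Pi$. By (5), it learns $\Omega(d\min\{\log(1/\varepsilon),d\})$ bits about at least one Hessian. If $U<cd^2$, it learns that much about $B$.

**FedNew.** With $w$-bit words, $K$ rounds of FedNew or Q-FedNew upload $O(wKd)$ bits. If this is below $cd^2$ and the result is accurate, the second alternative of (6) applies, however the messages are randomized.

The privacy argument in [1, Theorem 2] counts the unknowns in a single round, so it does not address information accumulated over rounds. In the notation of [1], the unquantized update on a quadratic loss gives

$$H_i(x^k-y_i^k)-(b_i+\lambda_i^{\rm init})=(\alpha+\rho)y_i^k-\rho y^{k-1}+(\lambda_i^{k-1}-\lambda_i^{\rm init}).$$

The PS knows the right side, because every dual increment is computed from transmitted vectors. Any $d+1$ affinely independent points $x^k-y_i^k$ therefore determine $H_i$, much as in [8]. Theorem 1 shows that changing the update cannot remove the leakage.

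## 5 Quantized Protocols Attaining the Bounds

The private protocol combines Newton Zero [4] with a quantized preconditioner [5] and adds noise to the broadcasts. An accurate preconditioner lets the PS estimate $x^\star$ to well within the noise level. Each broadcast is then close in distribution to a noisy copy of $x^\star$.

To *quantize with step $h$* means to round to the grid $h\mathbb Z^d$ centered at the sender's previous quantized vector, initially zero. The integer offsets are sent in a prefix code that uses $O(\log(2+|z|))$ bits for an integer $z$.

**Algorithm 1 (Masked Newton Zero).**

1. **Parameters:** $K$ and $0<\zeta\le1/16$. Set $x^0=0$, $D_k=2^{1-k}$ and $\sigma_k=D_k/(8\sqrt d)$.
2. **Each client** sends a symmetric $\hat H_i$ with $\|\hat H_i-H_i\|\le\zeta w_i$, chosen from a fixed net. The PS sets $\hat H=\sum_i\hat H_i$.
3. **For** $k=0,\dots,K-1$:
   - **Each client** quantizes $\nabla f_i(x^k)$ with step $\zeta w_iD_k/\sqrt d$ and sends the result $\hat g_i^k$.
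   - **The PS** computes $z^k=x^k-\hat H^{-1}\sum_i\hat g_i^k$ and draws $\xi^k\sim\mathcal N(0,I)$.
   - **The PS** quantizes $z^k+\sigma_k\xi^k$ with step $\sigma_k$ and broadcasts the result $x^{k+1}$.

**Theorem 2.** *Consider any distribution on $\mathcal Q$, private links to a trusted PS, and $\varepsilon\le1/2$.*

*(a) Algorithm 1 with $K=\lceil\log_2(4/\varepsilon)\rceil$ is $\varepsilon$-accurate. Each client exchanges $O((d^2+dK)\log(1/\zeta))$ bits in expectation, and $\mathcal L\le512\zeta^2dK$.*

*(b) Quantized gradient descent is $\varepsilon$-accurate with $O(d\log(1/\varepsilon))$ bits per client and $\mathcal L=O(d\log(1/\varepsilon))$.*

*Proof.* (a) Fix the inputs, and write $\|v\|_{L^2}=(\mathbb E\|v\|^2)^{1/2}$. Suppose $\|x^k-x^\star\|_{L^2}\le D_k$, as holds for $k=0$. We have $\|\hat H^{-1}\|\le2$ and $\|\hat H-H\|\le\zeta$, and the total gradient error is at most $\zeta D_k$. Hence

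$$\|z^k-x^\star\|_{L^2}\le4\zeta D_k,\qquad\|x^{k+1}-x^\star\|_{L^2}\le\big(\tfrac14+\tfrac18+\tfrac1{16}\big)D_k\le D_{k+1}.$$

Since $D_K\le\varepsilon/2$, Chebyshev's inequality gives the accuracy.

By a volume argument, the net needs at most $(1+14/\zeta)^{d(d+1)/2}$ points. Every vector of offsets has $L^2$ norm $O(\sqrt d/\zeta)$. By Jensen's inequality it costs $O(d\log(1/\zeta))$ expected bits.

Simulate client 1's view by replacing each $z^k$ with $x^\star$. The leakage is at most the expected Kullback–Leibler (KL) divergence of the real view from this simulation. By the chain rule and data processing,

$$\mathcal L\le\sum_{k<K}\frac{\mathbb E\|z^k-x^\star\|^2}{2\sigma_k^2}\le512\zeta^2dK.$$

(b) This is essentially the method of [3]. Omit step 2 and the noise. Use $\hat H=4I$, $\zeta=1/16$ and $D_k=2(7/8)^k$. Since $\|I-H/4\|\le3/4$, the next error is at most $(\frac34+\frac1{64}+\frac1{16})D_k\le D_{k+1}$. Each round costs $O(d)$ bits, and the leakage is at most the transcript length. ∎

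For $\log(1/\varepsilon)\le d$, Theorems 1 and 2 locate the threshold at $\Theta(d^2)$. Below $cd^2$ uploaded bits, the leakage of gradient descent is optimal up to a constant. With $O(d^2)$ bits, it can be reduced by any constant factor. With $O(d^2\log d)$ bits, it can be made smaller than any fixed inverse power of $d$.

## 6 Beyond Quadratic Losses

For general losses, Hessian-size communication is far from enough. The proof uses the following problem. Party 1 holds a uniform perfect matching $\mathsf M$ on $m$ vertices. Party 2 holds an independent uniform vertex $i$. Party 1 should learn the edge $e\in\mathsf M$ containing $i$, but not which endpoint is $i$.

**Lemma 3.** *Suppose a protocol of bounded length allows $e$ to be guessed from $(\mathsf M,\Pi)$ with error probability $p$. Then, for an absolute constant $C$,*

$$\frac{I(i;\Pi\mid\mathsf M,e)}{\log2}\ge0.9-\sqrt p-\sqrt{2/m}-C\sqrt{I(\mathsf M;\Pi)/m}.$$

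Appendix E contains the proof.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For $2\le U_0\le e^{cd}$, there is a distribution on pairs of $\frac17$-strongly convex, $266$-smooth losses, with $\|x^\star\|\le2$, on which every $\frac1{20}$-accurate protocol with $U\le U_0$ has*

$$\mathcal L\ge\frac{cd}{\log U_0}.$$

*In particular, guaranteeing $\mathcal L<1$ requires $U>e^{cd}$.*

*Proof.* We embed the matching problem with $m=\Theta(U_0)$ in dimension $O(\log m)$, in such a way that both endpoints of an edge give exactly the same minimizer. We then place independent copies in $\Theta(d/\log m)$ blocks of coordinates. By Lemma 3, the blocks leak a constant amount each on average. The details are in Appendix F. ∎

Without privacy, quantized gradient descent solves these instances with $O(d)$ bits.

## 7 Conclusion and Future Work

Avoiding the transmission of Hessians does not hide them. For well-conditioned quadratics, improving on the leakage of gradient descent by more than a constant factor requires Hessian-size communication, and that amount suffices. For general smooth strongly convex losses, privacy requires exponential communication.

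The bounds are information-theoretic. They do not restrict protocols whose security rests on computational assumptions, such as those of Naor and Nissim [15]. They are also worst-case bounds: client 1 has half of the total weight, and the constants are far from optimized. The dependence on a smaller weight and on the condition number remains open, as does the tightness of $d/\log U$ in Theorem 3.

# Appendices

## A Standard Tools

**(T1)** If $F$ is sub-Gaussian with variance proxy $v$ under $Q$, then $|\mathbb E_PF-\mathbb E_QF|\le\sqrt{2v\,\mathrm{KL}(P\|Q)}$ [16, Ch. 4]. Also, by data processing, every event $E$ satisfies $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$.

**(T2)** A function on $SO(d)$ that is 1-Lipschitz in Frobenius norm is sub-Gaussian with proxy $O(1/d)$ under Haar measure [17, Ch. 5]. A function of a uniform permutation of $m$ elements that changes by at most $\delta$ under a transposition is sub-Gaussian with proxy $O(m\delta^2)$ [18].

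**(T3)** For a probability measure on $\mathbb R^d$, call a point *heavy* if its closed $\rho$-ball has mass at least $p$. A *$(\rho,p)$-list* is a maximal set of heavy points with pairwise distances greater than $2\rho$. It has at most $1/p$ points, and every heavy point is within $2\rho$ of it. We fix a measurable choice of lists.

**(T4)** If a uniform bit selects one of two laws $P,Q$, its mutual information with the sample is at least $(1-\int\sqrt{dP\,dQ})\log2$ [19].

**(T5)** Finite data $(x_j,g_j,h_j)$ are the points, gradients and values of a convex $L$-smooth function if and only if, for all $j,l$,

$$h_j-h_l-\langle g_l,x_j-x_l\rangle\ge\frac{\|g_j-g_l\|^2}{2L}.$$

This is the interpolation theorem of [20].

## B Proof of Lemma 1

**Likelihood ratios.** With respect to $(\mathbf A,\Pi_t)$, the process $\log L_t^A$ is a submartingale and $1/L_t^A$ is a supermartingale. Stop at the first time $\tau$ when $\log L_t^A>\eta rd$, or at $N$ if there is none. Then $\mathbb E\log L_\tau^A\le I(A;\Pi)$. The negative part of $\log L_\tau^A$ has mean at most $\mathbb E[1/L_\tau^A]\le1$. So the threshold is crossed with probability at most $(I(A;\Pi)+1)/(\eta rd)$. The same holds for $B$, and (3) gives $\Pr(\mathcal E)\ge0.97$.

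**Reduction.** Define $\beta_t'$ like $\beta_t$, using the posterior given $(\theta_2,\Pi_t)$. We prove that, for all $t$ and $\rho$,

$$\Pr\big(\mathcal E,\ \beta_t'(\rho)\ge e^{-d},\ \beta_t(M\rho)<e^{-\eta d}\big)\le2e^{-\eta d/4}.\tag{7}$$

The proof does not use accuracy, so (7) also holds with the parties exchanged. Apply the exchanged bound at radius $\rho$ and (7) at radius $M\rho$, and sum over $t$. The failure probability in the lemma is then at most $4(N+1)e^{-\eta d/4}\le e^{-\eta d/8}$.

Fix a value $\pi$ of $\Pi_t$, and let $\nu$ be the conditional law of $\theta_2$. Party 1's posterior is the image of $\nu$ under $\theta_2\mapsto x^\star(\theta_1,\theta_2)$, which defines it for every $\theta_1$. Call $(\theta_1,\theta_2)$ *bad* if the two inequalities inside (7) hold.

Draw $\theta_2^0,\dots,\theta_2^r$ independently from $\nu$, with data $(B_l,b_l)$. Let $\Lambda_l$ be the $(\rho,e^{-d})$-list of party 2's posterior at $\theta_2^l$. Let $\mathcal F$ be the event that there are $y_l\in\Lambda_l$ such that $u_l=y_l-y_0$ and $Y=[u_1,\dots,u_r]$ satisfy

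$$\det(I+Y^TY/\rho^2)\ge M_0^{2r},\qquad\|Au_l-(b_l-B_ly_l)+(b_0-B_0y_0)\|\le28\rho\ \ \text{for all }l.\tag{8}$$

This event depends on $\theta_1$ only through $A$.

**The event $\mathcal F$ is rare under the prior.** Draw $A$ from its prior, independently of the $\theta_2^l$. Dropping the condition $\|G\|\le3$ costs a factor of at most 2. Fix $R$, the $\theta_2^l$, and points $y_l$ that satisfy the determinant bound.

Let $V$ have $d-r$ orthonormal columns orthogonal to the columns of $Y$. The rows of $V^TGY$ are independent with law $\mathcal N(0,Y^TY/d)$. For any fixed matrix $Z$, Gaussian integration gives

$$\mathbb E\exp\Big(-\frac d{2\rho^2}\|V^TGY-Z\|_F^2\Big)\le\det(I+Y^TY/\rho^2)^{-(d-r)/2}\le M_0^{-rd/2}.$$

The second condition in (8) implies $\|V^TGY-Z\|_F^2\le784r\rho^2/\eta^2$ for one such $Z$. There are at most $e^{(r+1)d}$ choices of the $y_l$. Hence

$$\Pr(\mathcal F)\le2e^{(r+1)d}\,e^{392rd/\eta^2}M_0^{-rd/2}\le2e^{-2rd}.\tag{9}$$

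**Many bad pairs make $\mathcal F$ more likely.** Call $\theta_1$ *exceptional* if it forms a bad pair with $\nu$-probability greater than $e^{-\eta d/4}$, and fix such a $\theta_1$.

If $(\theta_1,\theta_2^l)$ is bad, its solution $x_l$ is within $2\rho$ of a point $y_l\in\Lambda_l$. Then $\|(A+B_l)y_l-a-b_l\|\le14\rho$. So the second condition in (8) holds whenever all $r+1$ pairs are bad.

To obtain the first condition, reveal the samples in order. Suppose the pairs with indices below $l$ are bad, and set

$$C_l=\rho^2I+\sum_{s<l}u_su_s^T,\qquad\Delta_l=\det(C_l/\rho^2).$$

Then $\Delta_{l+1}=\Delta_l(1+u_l^TC_l^{-1}u_l)$. Suppose $\Delta_l<M_0^{2r}$, and consider the ellipsoid $\{u:u^TC_l^{-1}u\le M_0^2\}$.

Project this ellipsoid onto an $r$-dimensional space containing the earlier $u_s$. The projection contains the ball of radius $M_0\rho$ and has $\sqrt{\Delta_l}$ times its volume. It is therefore covered by $3^r\sqrt{\Delta_l}\le(3M_0)^r$ such balls. The component orthogonal to this space has norm at most $M_0\rho$. Consequently, if pair $l$ is bad and $u_l$ lies in the ellipsoid, then $x_l$ lies in one of $(3M_0)^r$ predetermined balls of radius $2M_0\rho$.

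Any such ball that contains the solution of a bad pair has mass below $e^{-\eta d}$ under party 1's posterior, because $M=4M_0$. So this case has probability at most $(3M_0)^re^{-\eta d}\le e^{-\eta d/2}$.

At each step, then, with conditional probability at least $e^{-\eta d/4}-e^{-\eta d/2}\ge e^{-d/2}$, the pair is bad and the determinant either has reached $M_0^{2r}$ or grows by a factor $M_0^2$. Thus $\Pr(\mathcal F\mid A)\ge e^{-(r+1)d/2}\ge e^{-rd}$.

**Conclusion.** By (9) and Markov's inequality, the set of $\mathbf A$ with $\Pr(\mathcal F\mid A)\ge e^{-rd}$ has prior measure at most $2e^{-rd}$. Given $\pi$, the probability that $\theta_1$ is exceptional and $L_t^A\le e^{\eta rd}$ is therefore at most $2e^{-(1-\eta)rd}\le e^{-\eta d/4}$. The remaining $\theta_1$ contribute at most $e^{-\eta d/4}$. This proves (7). ∎

## C Proof of Lemma 2

Since $b$ is uniform and $\|H\|\le7$, we have $\beta_0(\rho_0)\le(7/20)^d<e^{-d}$. Hence every $T_j\ge1$.

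Suppose $\|\hat x-x^\star\|\le\varepsilon$ and $\beta_N(2\varepsilon)<e^{-d}$. Then $x^\star$ lies in the $\varepsilon$-ball around $\hat x$, although that ball has posterior mass below $e^{-d}$. This has probability at most $e^{-d}$. Since $\rho_J\ge2\varepsilon$, Lemma 1 gives

$$\Pr(\mathcal G)\ge0.65-e^{-d}-0.03-(d+1)e^{-\eta d/8}\ge\tfrac12.$$

Fix $j<J$, and write $\rho=\rho_j$ and $\mathcal C=(\theta_1,\Sigma_j)$. Let $y$ be the point nearest to $x^\star$ in the $(\eta\rho,e^{-\eta d})$-list of party 1's posterior at time $T_{j+1}$. Since $M^2\rho_{j+1}=\eta\rho$, (4) gives $\|y-x^\star\|\le2\eta\rho$ on $\mathcal G$. Given $(\theta_1,\Sigma_{j+1})$, the point $y$ takes at most $e^{\eta d}$ values. So, if the lemma fails,

$$\tilde I(\mathbf B;y\mid\mathcal C)\le2\eta d.\tag{10}$$

We derive a contradiction from (10). Under $\widetilde{\Pr}$, draw copies $(b_l,x_l,y_l)$, $0\le l\le r$, of $(b,x^\star,y)$ that are independent given $(\mathcal C,\mathbf B)$. They satisfy $H(x_l-x_0)=b_l-b_0$.

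**Step 1: the copies are spread in many directions.** Let $\Omega(\mathcal C)$ be the set of points with these two properties:

- the point is within $2M^2\rho$ of the $(M^2\rho,e^{-\eta d})$-list of party 1's posterior at time $T_j$;
- its $\rho$-ball has mass below $e^{-d}$ under party 1's posterior at time $T_j-1$.

On $\mathcal G$ we have $x^\star\in\Omega(\mathcal C)$, by (4) and the minimality of $T_j$.

Let $V$ be an affine space of dimension at most $r$. The points of $\Omega(\mathcal C)$ within $\rho/4$ of $V$ are covered by $e^{\eta d}(17M^2)^r$ balls of radius $\rho/2$. To see this, take a $\rho/4$-net of the projection onto $V$ of each ball of radius $2M^2\rho$. Every covering ball that meets $\Omega(\mathcal C)$ has mass below $e^{-d}$ at time $T_j-1$. The total mass of these points is thus at most $e^{-d/2}$.

Now let $V$ be random and independent of $(x^\star,y)$ given $\mathcal C$. Take a union bound over the value of $T_j$ and the last bit of $\Sigma_j$, and divide by $\Pr(\mathcal G)$. Since $\|y-x^\star\|\le\rho/8$, this gives

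$$\widetilde{\Pr}\big(\operatorname{dist}(y,V)\le\rho/8\big)\le4Ne^{-d/2}\le e^{-d/3}.$$

By (10) and data processing, $y_l$ has conditional mutual information at most $2\eta d$ with the other $y_s$. By (T1), $y_l$ is within $\rho/8$ of their affine hull with probability at most $3(2\eta d+1)/d\le1/2$.

Let $\mathcal I$ be the set of $l\ge1$ for which this distance exceeds $\rho/8$. Then $\tilde{\mathbb E}|\mathcal I|\ge r/2$. Let $Y$ and $X$ have the columns $y_l-y_0$ and $x_l-x_0$ for $l\in\mathcal I$. Each diagonal entry of $(Y^TY)^{-1}$ is the inverse squared distance from a column to the span of the others, as in the negative second moment identity of [21]. Hence $\operatorname{tr}(Y^TY)^{-1}\le64|\mathcal I|/\rho^2$, and at least half of the singular values of $Y$ exceed $\rho/12$.

There is therefore a matrix $\Gamma$ with $\|\Gamma\|\le12/\rho$ such that $Q=Y\Gamma$ has $q$ orthonormal columns, where $\tilde{\mathbb E}q\ge r/4$. Put $W=(4I+R+S)Q$. Since $\|X-Y\|_F\le4\eta\rho\sqrt r$ and $\|H-(4I+R+S)\|\le6\eta$,

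$$\|W-HX\Gamma\|_F\le342\eta\sqrt r.\tag{11}$$

The columns of $HX\Gamma$ lie in the span of the vectors $b_l-b_0$.

**Step 2: each reflection remains nearly random.** Write $\mathsf D(Z\mid\mathcal D)$ for the expected KL divergence of the $\widetilde{\Pr}$-law of $Z$ given $\mathcal D$ from the original prior of $Z$. We claim that

$$\mathsf D(S\mid\mathcal C,y_0,\dots,y_r)\le6\eta rd,\qquad\mathsf D(R\mid\mathbf B,b_0,\dots,b_r)\le6\eta rd.\tag{12}$$

For the first bound, use the following reference law. Choose $t$ uniformly in $\{1,\dots,N\}$, draw $(\Pi_t,\theta_1)$ from its original law, and draw $\mathbf B$ independently from its prior. By $\mathcal E$ and the rectangle property, the $\widetilde{\Pr}$-law of $(\Sigma_j,\theta_1,\mathbf B)$ has density at most $2Ne^{\eta rd}$ with respect to this reference. Thus $\mathsf D(\mathbf B\mid\mathcal C)\le\eta rd+\log(2N)$. The conditionally independent $y_l$ add at most $2\eta d(r+1)$, by (10).

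For the second bound, choose $t$ uniformly, draw $(\Pi_t,\mathbf B)$ from its original law, and draw $\mathbf A$ independently from its prior. Draw the rest of $\theta_1$ from its original law given $(\mathbf A,\Pi_t)$. Finally, draw the $b_l$ independently from the original law of $b$ given $(\mathbf B,\Pi_t)$.

As before, $(\Sigma_j,\theta_1,\mathbf B)$ contributes at most $\eta rd+\log(2N)$ to the divergence from this reference. The true conditional law of each $b_l$ is its reference law conditioned on an event of probability

$$p_t=\Pr(T_j=t,\ \mathcal G\mid\theta_1,\mathbf B,\Pi_t).$$

We have $\tilde{\mathbb E}[1/p_{T_j}]\le2N$. So each $b_l$ contributes at most $\tilde{\mathbb E}\log(1/p_{T_j})\le\log(2N)$. Under the reference law, $R$ is uniform and independent of $(\mathbf B,b_0,\dots,b_r)$. Data processing and (3) now give (12).

**Step 3: three compressions are small.** Let $P$ be the orthogonal projection onto the span of all $y_l-y_0$ and $R(y_l-y_0)$. Let $P'$ be the orthogonal projection onto the span of all $b_l-b_0$ and $S(b_l-b_0)$. Both have rank at most $2r$.

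For fixed $R$ and uniform $S$, orthogonal invariance together with $\operatorname{tr}S=\operatorname{tr}R=0$ and $S^2=I$ gives

$$\mathbb ES=0,\qquad\mathbb E\,SRS=\frac{d-2}{d^2+d-2}\,R.$$

Both $S$ and $SRS$ are $O(1)$-Lipschitz functions of the Haar rotation that generates $S$. By (T2), their entries in any fixed orthonormal basis have second moment $O(1/d)$. So, for fixed $P$, the norms $\|PSP\|_F$ and $\|PSRSP\|_F$ have mean $O(r/\sqrt d)$ and sub-Gaussian proxy $O(1/d)$. The same holds for $\|P'RP'\|_F$ with fixed $P'$ and uniform $R$.

The pair $(P,R)$ is determined by the first conditioning in (12), and $P'$ by the second. By (T1), Jensen's inequality and $r\le\eta d$,

$$\tilde{\mathbb E}\,\Phi=O(\sqrt{\eta r}),\qquad\text{where }\ \Phi=\|PSP\|_F+\|PSRSP\|_F+\|P'RP'\|_F.\tag{13}$$

**Step 4: they cannot all be small.** Let $u$ be a column of $Q$. Put $v=(4I+R)u$, so that $w=v+Su$ is the corresponding column of $W$. We have $\langle v,Rv\rangle=17\langle u,Ru\rangle+8$ and $\langle u,Rv\rangle=4\langle u,Ru\rangle+1$. Expanding with $R^2=S^2=I$ gives

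$$\begin{aligned}4\langle w,Rw\rangle-17\langle Sw,Rw\rangle={}&15+8\langle Rv,Su\rangle+4\langle u,SRSu\rangle\\&-17\big(\langle Rv,Sv\rangle+\langle v,SRSu\rangle+\langle Ru,Su\rangle\big).\end{aligned}\tag{14}$$

Sum (14) over the $q$ columns. If $F,F'$ have at most $r$ columns, all in the range of $P$, then every matrix $Z$ satisfies

$$|\operatorname{tr}(F^TZF')|\le\sqrt r\,\|F\|\,\|F'\|\,\|PZP\|_F.$$

The vectors $u,v,Ru,Rv$ lie in that range, and the matrices they form have norm at most 5. So the right side of (14) sums to $15q+O(\sqrt r\,\Phi)$.

On the left side, $\|W\|\le6$, and (11) gives $\|W-P'W\|_F\le342\eta\sqrt r$. Replacing $W$ by $P'W$ changes the sum by $O(\eta r)$. The columns of both $P'W$ and $SP'W$ lie in the range of $P'$. So the left side sums to $O(\sqrt r\,\Phi+\eta r)$.

Taking expectations and using (13), we obtain $15r/4\le C\sqrt\eta\,r$, where $C$ does not depend on $\eta$. Fixing $\eta$ small enough gives the contradiction. ∎

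## D Proof of Theorem 1

Suppose both alternatives in (5) fail. Truncate or pad the protocol to $N=\lceil100\cdot2^{cd}\rceil$ bits. This lowers the success probability by at most $0.01$ and does not increase either mutual information. For small $c$ and large $d$, (3) holds. For small $\varepsilon_0$, we have $J\ge1$ and $J=\Omega(\min\{\log(1/\varepsilon),d\})$.

The variable $\Sigma_j$ is determined by $\Sigma_{j+1}$ and $T_j$. Lemma 2 and the chain rule therefore give

$$\tilde I(\mathbf B;\Sigma_{j+1}\mid\theta_1)-\tilde I(\mathbf B;\Sigma_j\mid\theta_1)\ge\eta d-\log N\ge0.9\,\eta d.$$

Let $T$ equal $T_J$ on $\mathcal G$ and 0 otherwise. Then $T$ determines whether $\mathcal G$ occurs, so

$$I(\mathbf B;\Pi\mid\theta_1)+\log(N+1)\ge I(\mathbf B;\Pi,T\mid\theta_1)\ge\tfrac12\tilde I(\mathbf B;\Sigma_J\mid\theta_1)\ge0.45\,\eta Jd.$$

The inputs are independent both unconditionally and given $\Pi$, so $I(\mathbf B;\Pi\mid\theta_1)=I(B;\Pi)$. Hence $I(B;\Pi)\ge\eta Jd/4$. For small $c$ this contradicts the assumption, which proves (5).

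For (6), the first alternative follows from $U\ge I(A;\Pi)$. Given $(\theta_1,B)$, the density of $x^\star$ is at most $14^d$ times the uniform density on the ball of radius 2. Thus $I(B;x^\star\mid\theta_1)\le d\log14$, and

$$\mathcal L\ge I(B;\Pi\mid\theta_1,x^\star)\ge I(B;\Pi)-d\log14.$$

Choose $\varepsilon_0$ and $d_0$ so that $c\min\{\log(1/\varepsilon),d\}\ge2\log14$. ∎

## E Proof of Lemma 3

We compute a score for every pair of vertices from the transcript alone. A typical pair has a large score, while privacy forces matched pairs to have small scores. The transcript must then carry information about the matching. The score is a version of the Hellinger process [22, Ch. IV].

Pad the protocol to $N$ bits. For fixed $\mathsf M$, let $P_u$ be the law of $\Pi$ given $i=u$, and let $P$ be the average of these laws. Put $L_t(u)=m\Pr(i=u\mid\Pi_t)$. By the rectangle property, conditioning also on $\mathsf M$ does not change this quantity. It is a $P$-martingale with $L_0(u)=1$ and $L_N(u)=dP_u/dP$.

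For vertices $u,v$, define

$$Z_t=\sqrt{L_t(u)L_t(v)},\qquad\delta_t=Z_t-\mathbb E_P[Z_{t+1}\mid\Pi_t]\ge0.$$

When party 1 speaks, $\delta_t=0$. When party 2 speaks, the law of the next bit does not depend on $\mathsf M$. So $\delta_t$ is a function of $(u,v,\Pi_t)$ alone.

Let $\Lambda=1600$. Let $\tau$ be the first time at which $L_t(u)$ or $L_t(v)$ exceeds $\Lambda$, or $N$ if there is none. Set

$$D_{uv}=\sum_{t<\tau}\delta_t,\qquad\phi_{uv}=\min\{D_{uv},10\Lambda\}.$$

**Matched pairs.** We have $\mathbb E_P\phi_{uv}\le1-\mathbb E_PZ_N=1-\int\sqrt{dP_u\,dP_v}$. By (T4),

$$\mathbb E\operatorname*{avg}_{\{u,v\}\in\mathsf M}\phi_{uv}\le\frac{I(i;\Pi\mid\mathsf M,e)}{\log2}.\tag{15}$$

**Random pairs.** Let $u,v$ be independent and uniform, and average over $\mathsf M$ as well. Optional stopping gives $\mathbb ED_{uv}=1-\mathbb EZ_\tau$.

Let $E_u$ be the event that the guess is the edge containing $u$. By Cauchy–Schwarz,

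$$\int\sqrt{dP_u\,dP_v}\le\sqrt{P_u(E_u^c)}+\sqrt{P_v(E_u)}.$$

Averaging gives $\mathbb EZ_N\le\sqrt p+\sqrt{2/m}$.

On the event $L_\tau(u)>\Lambda$, use $Z_\tau\le\frac12(\Lambda^{-1/2}L_\tau(u)+\Lambda^{1/2}L_\tau(v))$. This event contributes at most

$$\tfrac12\Lambda^{-1/2}+\tfrac12\Lambda^{1/2}P_v\big(\max_tL_t(u)>\Lambda\big).$$

Averaging over $v$ turns $P_v$ into $P$, and Doob's inequality bounds the result by $\Lambda^{-1/2}$. The event $L_\tau(v)>\Lambda$ is symmetric. Hence $\mathbb ED_{uv}\ge0.95-\sqrt p-\sqrt{2/m}$.

At any time $t<\tau$, the expected remaining sum $\sum_{t\le s<\tau}\delta_s$ is at most $Z_t\le\Lambda$. So $\mathbb ED_{uv}^2\le2\Lambda\,\mathbb ED_{uv}\le2\Lambda$. Since $\phi_{uv}\ge D_{uv}-D_{uv}^2/(40\Lambda)$ and $\phi_{uu}=0$,

$$\mathbb E\operatorname*{avg}_{u\ne v}\phi_{uv}\ge0.9-\sqrt p-\sqrt{2/m}.\tag{16}$$

**Comparison.** Fix a transcript and draw an independent uniform matching. The average score of its edges has mean $\operatorname{avg}_{u\ne v}\phi_{uv}$. By (T2), it is sub-Gaussian with proxy $O(1/m)$. By (T1), the left sides of (15) and (16) differ by at most $C\sqrt{I(\mathsf M;\Pi)/m}$. ∎

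## F Proof of Theorem 3

**One block.** Let $m=2\lceil C_1U_0\rceil$ for a large absolute constant $C_1$. In dimension $s=O(\log m)$, choose a unit vector $v_i$ for each vertex and a unit vector $w_e$ for each pair of vertices, with all inner products between distinct vectors at most $1/100$ in absolute value. Random sign vectors have this property, by Hoeffding's inequality and a union bound.

For $e=\{i,j\}$, put $p_e=(v_i+v_j,w_e)\in\mathbb R^{2s}$. Define the indefinite quadratic form $\psi(v,w)=2\|v\|^2-3\|w\|^2$. Then $\|p_e\|\le2$. For $e\ne e'$ we have $1\le\|p_e-p_{e'}\|^2\le7$, and

$$\psi(p_e-p_{e'})\ge2(3.88)-3(2.02)>1\quad\text{if }e\cap e'=\emptyset,$$

$$\psi(p_e-p_{e'})\le2(2.02)-3(1.98)<-1\quad\text{if }e\cap e'\ne\emptyset.$$

Apply (T5) to the values and gradients of $\psi-\|\cdot\|^2/14$ at the points $p_e$ with $e\in\mathsf M$. The left side of the condition in (T5) is at least $1/2$. The squared gradient differences are at most $7(43/7)^2<265$. So a convex 265-smooth interpolant exists. Adding back $\|\cdot\|^2/14$ gives a $\frac17$-strongly convex, 266-smooth function $F_{\mathsf M}$ with

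$$\nabla F_{\mathsf M}(p_e)=\nabla\psi(p_e)\quad\text{for all }e\in\mathsf M.$$

The same argument for $-\psi$, on the pairs containing a vertex $i$, gives a function $G_i$ with the same constants and

$$\nabla G_i(p_e)=-\nabla\psi(p_e)\quad\text{for all }e\ni i.$$

Hence the minimizer of $F_{\mathsf M}+G_i$ is exactly $p_e$, where $e$ is the edge of $\mathsf M$ containing $i$.

**Many blocks.** Let $\ell=\lfloor d/(2s)\rfloor$. For small $c$, we have $\ell\ge1$ and $\ell=\Omega(d/\log U_0)$. Draw independent inputs $(\mathsf M_h,i_h)$ for $h\le\ell$, and set

$$f_1(x)=\frac1\ell\sum_hF_{\mathsf M_h}(\sqrt\ell\,x_h),\qquad f_2(x)=\frac1\ell\sum_hG_{i_h}(\sqrt\ell\,x_h),$$

where $x_h$ is the $h$-th block of $x$. Add half the squared norm of the unused coordinates to both losses. The smoothness and convexity constants are unchanged. Also $x_h^\star=p_{e_h}/\sqrt\ell$, so $\|x^\star\|\le2$.

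Truncate the protocol at a length that keeps the success probability at least $0.65$. This increases neither $U$ nor $\mathcal L$. If $\|\hat x-x^\star\|\le1/20$, at most $\ell/100$ blocks have $\|\sqrt\ell\,\hat x_h-p_{e_h}\|\ge1/2$. Nearest-point decoding therefore finds $e_h$ with error probability at most $0.36$ on average over $h$.

Given $\theta_1$ and $x^\star$, the $i_h$ are independent uniform endpoints of their edges. Moreover, given $(\theta_1,e_h)$, the other edges are independent of $i_h$. Thus

$$\mathcal L\ge\sum_hI(i_h;\Pi\mid\theta_1,x^\star)\ge\sum_hI(i_h;\Pi\mid\theta_1,e_h).$$

For block $h$, move client 1's coins and its other matchings into $\Pi_0$, and treat party 2's other vertices as private coins. This is a protocol for Lemma 3 with $I(\mathsf M_h;\Pi)\le U_0$. For large $C_1$, the last two terms in that lemma sum to at most $0.05$. Summing over the blocks and using concavity of the square root gives

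$$\mathcal L\ge\ell\,(0.9-0.6-0.05)\log2=\Omega(d/\log U_0).\qquad∎$$
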